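# The exact spectral gap of $HD_3HD_2HD_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the structured matrix $HD_3HD_2HD_1$ imitates a uniformly random rotation when the algorithm using it is arbitrary. For every sufficiently large dimension $n=2^r$, averaging over this matrix has norm exactly $4/n$ on the mean-zero functions in $L^2(O(n))$. For $k\ge2$ blocks the norm is exactly $(2/\sqrt n)^{k-1}$. The tests may read all $n^2$ entries and need no smoothness, convexity or degree bound, yet the worst of them is a quartic polynomial in one column.

Consequently, for every algorithm and every dataset, three blocks reproduce the success probability of a true random rotation up to $n^{-1+o(1)}$, outside a superpolynomially small fraction of the orientations of the dataset. For worst-case data, one dense rotation can be recycled into $o(n^2)$ fast ones with no asymptotic increase in the variance of any Monte Carlo average. The proof amplifies a qualitative spectral gap in bounded dimension, using a concentration inequality for weights that holds uniformly over all representations of $O(n)$.

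## 1 Introduction

Suppose that an algorithm $\mathcal A$ rotates its dataset $\mathcal X\subset\mathbb R^n$ by a Haar-distributed matrix $U\in O(n)$ and then processes the result. Cross-polytope hashing, vector quantization, orthogonal random features and many sketching methods work this way. Applying $U$ costs $\Theta(n^2)$ operations per point, so implementations often substitute
$$M_3=HD_3HD_2HD_1 .$$
Here $H$ is the normalized Walsh–Hadamard matrix and the $D_i$ are independent diagonal matrices of random signs. This matrix takes $3n$ bits to store and $O(n\log n)$ time to apply.

Choromanski, Fagan, Gouy-Pailler, Morvan, Sarlós and Atif [1] sought a single principle that justifies this substitution across applications. Their TripleSpin theorem treats algorithms that read $m$ output coordinates on a $d$-dimensional subspace and test membership in a convex set. The error in its proof is of order $(md)^{7/4}n^{-1/2}\log^3 n$, so the algorithm can see only a small part of the matrix.

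We ask what holds with no restriction on the algorithm. Let $f(U)$ be its success probability, or its expected output, when it uses the rotation $U$. On the rotated dataset $V\mathcal X$, the substitution causes the bias
$$\mathbb E f(M_3V)-\int f .$$
This cannot be small for every $f$ and every $V$, because $f$ could be the indicator of the finite support of $M_3$. The natural quantity is its mean square over $V$. We prove that, for all large $n$,
$$\Big(\int\Big|\,\mathbb E f(M_3V)-\int f\,\Big|^2dV\Big)^{1/2}\le \frac4n\,\operatorname{sd}(f)\qquad\text{for every }f\in L^2(O(n)),$$
and that equality is attained.

The difficulty is that $M_3$ takes at most $2^{3n}$ values in a group of dimension $n(n-1)/2$, while $f$ may oscillate at arbitrarily fine scales. Neither a central limit theorem nor a direct moment expansion controls such tests. We show that they are in fact the easiest to fool: their contribution to the bias is smaller than every power of $1/n$.

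## 2 Related work

Randomized Hadamard transforms entered dimension reduction with Ailon and Chazelle [2] and were iterated by Ailon and Liberty [3]. Andoni et al. [4] proposed three blocks as a pseudorandom rotation for hashing. More recently, Ben-Basat et al. [5] and Zilca and Mendelson [6] proved normal approximation of single coordinates after two blocks. The paper [5] also treats fixed groups of coordinates after three blocks, and [6] shows that the full two-block output can remain far from uniform in Wasserstein distance.

Like [1], these works fix a worst-case input, and their positive results restrict the test. Our main theorem allows every test and averages over the orientation, so neither kind of statement implies the other. Sepehri [7] studies whole-matrix Wasserstein mixing for a different sampler.

In quantum information, Nakata et al. [8] showed that alternating diagonal unitaries in two complementary bases approximates the low-degree moments of Haar measure. Chen et al. [9] obtained gaps independent of the degree for random circuits, and Baer and Haah [10] obtained constant gaps for certain walks with continuous gates. Haah, Liu and Tan [11] bound a projection by a polynomial in the Lie algebra and evaluate its average using the Casimir operator. We use a higher-moment form of that idea.

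The exact gap of Kac's walk, whose angles are continuous, is known [12]. Finitely supported measures are harder. Lubotzky, Phillips and Sarnak [13] computed the norm for special rotations of $\mathbb R^3$ using automorphic forms. Bourgain and Gamburd [14] and Benoist and de Saxcé [15] proved that algebraic generators of a dense subgroup have some gap, without control of its dependence on the dimension. We use [15] only in bounded dimension. We know of no earlier bound for $M_k$ on all of $L^2(O(n))$ that is uniform in $n$.

## 3 The Hadamard–diagonal family

Throughout, $n=2^r\ge8$. Coordinates are indexed by $\mathbb F_2^r$, and $H_{ab}=n^{-1/2}(-1)^{a\cdot b}$, so $H=H^{\top}=H^{-1}$. Let $\mathcal D$ be the group of diagonal sign matrices and put $\mathcal D'=H\mathcal DH$. For independent uniform $D_i\in\mathcal D$, let
$$M_k=HD_k\cdots HD_1 .$$
Integrals, norms and the standard deviation $\operatorname{sd}(f)$ of a function on $O(n)$ refer to Haar probability measure.

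**Definition 1 (bias norm).** Put $(T_kf)(V)=\mathbb Ef(M_kV)$, and let $\theta_k(n)$ be the norm of $T_k$ on the mean-zero functions in $L^2(O(n))$.

**Definition 2 (overlap).** For a unitary representation $\rho$ of $O(n)$, let $P$ and $P'=\rho(H)P\rho(H)$ be the orthogonal projections onto the vectors fixed by $\mathcal D$ and by $\mathcal D'$. Put
$$B_\rho=P\rho(H)P,\qquad \beta(\rho)=\|B_\rho\|=\|P'P\| .$$
Let $\beta_n$ be the supremum of $\beta(\rho)$ over the nontrivial irreducible representations.

**Lemma 1.** *For $k\ge2$ we have $\mathbb E\rho(M_k)=\rho(H)B_\rho^{k-1}$. This operator has norm $\beta(\rho)^{k-1}$, and $\theta_k(n)=\beta_n^{k-1}$.*

We recall the classification of representations [16]. Put $\nu=n/2$. An irreducible representation of $O(n)$ restricts to one or two irreducible representations of $SO(n)$. Their highest weights are $(\lambda_1,\dots,\pm\lambda_\nu)$, where $\lambda_1\ge\dots\ge\lambda_\nu\ge0$ are integers.

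**Definition 3 (level).** The level of $\rho$ is $t=\lambda_1+\dots+\lambda_\nu$.

A tensor in $(\mathbb C^n)^{\otimes t}$ is *traceless* if its contraction over every pair of indices vanishes. If $\rho$ has level $t$, then $\rho$ or $\rho\otimes\det$ occurs in the traceless tensors of order $t$. The level thus plays the role of polynomial degree.

## 4 Running general algorithms with three blocks

The two statements in this section follow from the results of Section 5. The first concerns the direct substitution of $M_3$ for a Haar matrix.

**Theorem 4.1 (arbitrary algorithms).** *Fix $A,\delta>0$. For $n\ge n_0(A,\delta)$, every $f\in L^2(O(n))$ and Haar-distributed $V$,*
$$\mathbb P_V\Big[\,\Big|T_3f(V)-\int f\Big|>n^{-1+\delta}\operatorname{sd}(f)\Big]\le n^{-A}.$$

For a success probability, $\operatorname{sd}(f)\le1/2$. Neither the size nor the intrinsic dimension of the dataset enters. By a union bound, almost all orientations are good simultaneously for any polynomial number of algorithms and datasets.

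For worst-case data, the algorithm can draw the orientation itself, once.

**Theorem 4.2 (recycling a rotation).** *Let $n\ge n_0$. Let $V$ be Haar distributed, and let $W_1,\dots,W_L$ be copies of $M_3$, all independent. Each $W_iV$ is Haar distributed, and every real $f\in L^2(O(n))$ satisfies*
$$\operatorname{Var}\Big(\frac1L\sum_{i=1}^Lf(W_iV)\Big)\le\Big(1+\frac{16(L-1)}{n^2}\Big)\frac{\operatorname{sd}(f)^2}{L}.$$
*Equality holds for some nonconstant $f$.*

The $L$ rotations cost $O(n^2+Ln\log n)$ operations per point, compared with $\Theta(Ln^2)$ for independent dense ones.

**Remark 1.** A Gaussian $m\times n$ matrix with $m\le n$ is the product of an $m\times m$ random matrix and the first $m$ rows of an independent Haar matrix. If the first factor is treated as internal randomness, both theorems apply to algorithms that use Gaussian projections.

## 5 Theoretical results

**Theorem 5.1 (exact gap).** *There is an absolute constant $n_0$ such that, for all $n=2^r\ge n_0$ and all $k\ge2$,*
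$$\theta_k(n)=\Big(\frac{2}{\sqrt n}\Big)^{k-1}.$$
*In particular $\theta_3(n)=4/n$. Moreover, $\sup_{n\ge8}\theta_2(n)<1$.*

**Remark 2 (the worst test).** Choose a nonzero $c\in\mathbb R^n$ with $c_0=0$ and $Hc=\pm c$. Then $\sum_ac_a=0$. Put
$$f(U)=\sum_{a,i}c_a\,z_i^2z_{i+a}^2,\qquad z=Ue_0 .$$
For $y=HDz$, expanding the signs gives
$$\mathbb E\sum_iy_i^2y_{i+a}^2=\frac1n\Big(1+2\sum_{j\ne l}(-1)^{a\cdot(j+l)}z_j^2z_l^2\Big).$$
Hence $T_1f=\pm(2/\sqrt n)f$, and $f$ is extremal.

Theorem 5.1 rests on the following bound, which has no upper limit on the level.

**Theorem 5.2 (all high levels).** *For each integer $t\ge1$ there is $n_0(t)$ such that, for $n\ge n_0(t)$, every irreducible representation of level at least $t$ satisfies*
$$\beta(\rho)\le(t!)^2\,n^{-t/8}.$$

With more blocks, the random orientation can be removed for polynomial and Lipschitz tests.

**Theorem 5.3 (fixed orientation).** *Let $n\ge n_0$ and $k\ge2$.*

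1. *For every $t$, a polynomial $F$ of degree at most $t$ in the matrix entries that is nonnegative on $O(n)$ satisfies*
$$\Big|\mathbb EF(M_k)-\int F\Big|\le2n^{2t}(2/\sqrt n)^{k-1}\int F .$$
2. *For $0<\epsilon\le1$, a function $f$ that is $1$-Lipschitz in operator norm satisfies*
$$\Big|\mathbb Ef(M_k)-\int f\Big|\le\epsilon+(3/\epsilon)^{n^2/2}(2/\sqrt n)^{k-1}.$$

**Remark 3.** The thresholds $n_0$ depend on the constants in [15], and we have no numerical values for them. We do not claim that the numbers of blocks in Theorem 5.3 are optimal.

## 6 Appendix

This Appendix contains all the proofs. We begin with an outline of the argument for Theorem 5.2.

A cumulant expansion handles levels up to $n^{1/16}$. It also shows that eighteen blocks are dominated by Haar measure on nonnegative polynomials of any fixed degree.

Above that level, almost all weights of a representation have many nonzero coordinates. We certify this with a polynomial whose degree does not depend on the representation. Eighteen blocks therefore move every vector almost entirely onto such weights.

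Finally, we restrict one diagonal matrix to a subgroup of quadratic sign patterns. For each pattern, the relevant operator is a tensor product of operators attached to groups of bounded dimension. On weights with many nonzero coordinates, many factors are strict contractions, and their gaps multiply.

Constants such as $C_p$ depend only on their subscripts and may change from line to line.

### 6.1 Proof of Lemma 1

We have $\mathbb E\rho(D_i)=P$. By independence,
$$\mathbb E\rho(M_k)=(\rho(H)P)^k=\rho(H)B_\rho^{k-1}.$$
The operator $B_\rho$ is self-adjoint because $H^2=I$, which gives the norm. In the left regular representation, $T_k$ is the adjoint of $\mathbb E\rho(M_k)$. The Peter–Weyl theorem gives the last claim. $\square$

### 6.2 Low levels

**Lemma 2.** *On the traceless tensors of order $t\ge1$ we have $\beta\le(t!)^2n^{-t/8}$. The same bound holds for every irreducible representation of level $t$ with $1\le t<n$. Also $\beta(\det)=0$.*

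**Proof.** For odd $t$ the matrix $-I\in\mathcal D$ acts as $-1$, so $P=0$. Let $t$ be even.

For a partition $\pi$ of $\{1,\dots,t\}$, let $\Delta_\pi$ project onto the basis tensors whose indices are constant on each block of $\pi$. The moment–cumulant formula gives
$$P=\sum_\pi c_\pi\Delta_\pi,\qquad c_\pi=\prod_{u\in\pi}\kappa_{|u|},$$
where the $\kappa_j$ are the cumulants of a random sign. Only partitions into even blocks contribute. Since $\sum_j|\kappa_j|x^j/j!=-\log\cos x$, the sum $\sum_\pi|c_\pi|$ equals $t!$ times the coefficient of $x^t$ in $\sec x$. That coefficient is at most $\sec1-1<1$. It therefore suffices to bound each $\Delta_{\pi'}H^{\otimes t}\Delta_\pi$ by $n^{-t/8}$ on traceless tensors.

Suppose that $\pi$ and $\pi'$ share a block of size two. On those two positions the operator has the tensor factor $\frac1n\sum_{a,b}(e_a\otimes e_a)(e_b\otimes e_b)^\top$. It then annihilates traceless tensors.

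Suppose that they share no such block. Let $h$ be the rank over $\mathbb F_2$ of the matrix $(|u\cap u'|)_{u\in\pi,u'\in\pi'}$, and put $e=t-|\pi|-|\pi'|$. The nonzero entries of the operator are
$$n^{-t/2}(-1)^{\sum_{u,u'}|u\cap u'|\,x_u\cdot y_{u'}},\qquad x_u,y_{u'}\in\mathbb F_2^r .$$
After invertible linear changes of the $x$'s and the $y$'s, this matrix is $n^{-t/2}(\sqrt nH)^{\otimes h}$ tensored with an all-ones matrix of size $n^{|\pi'|-h}\times n^{|\pi|-h}$. Its norm is $n^{-(e+h)/2}$.

It remains to show that $e+h\ge t/4$. Form the bipartite multigraph whose vertices are the blocks of $\pi$ and $\pi'$, with one edge for each of the $t$ positions. It has $t-e$ vertices, all of positive even degree, and $\sum(\deg-2)=2e$. So at most $e$ vertices have degree four or more, and their total degree is at most $4e$.

Delete these vertices. At least $t-2e$ vertices remain, and they form disjoint paths and cycles. Each path, including an isolated vertex, had two edges to deleted vertices, so there are at most $2e$ paths. No cycle has length two, by our assumption. The biadjacency matrix of a path on $\ell$ vertices has rank $\lfloor\ell/2\rfloor\ge(\ell-1)/4$. For a cycle the rank is $\ell/2-1\ge\ell/4$. Hence $h\ge(t-4e)/4$, as required.

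Finally, suppose that $\rho\otimes\det$ occurs in tensors of order $t<n$. On a basis tensor, $\mathcal D$ acts by a product of at most $t$ signs, and this character is never $\det$. Thus $P=0$ on $\rho$. This proves the remaining claims. $\square$

**Lemma 3.** *The maximum of $\beta(\rho)$ over the nontrivial irreducible summands of $(\mathbb C^n)^{\otimes4}$ is $2/\sqrt n$.*

**Proof.** Let $B=PH^{\otimes4}P$, and let $\Theta$ be the average of the translations $e_i\mapsto e_{i+c}$ acting on tensors. Translations normalize $\mathcal D$ and belong to $\mathcal D'$. Hence $\Theta$ commutes with $P$, and $B=B\Theta$. Since $B$ is self-adjoint, it is supported on the range of $P\Theta$.

That range has the orthonormal basis
$$v_{a,b}=n^{-1/2}\sum_ie_i\otimes e_{i+a}\otimes e_{i+b}\otimes e_{i+a+b},$$
where $(a,b)$ lies on one of the three lines $\{(u,0)\}$, $\{(0,u)\}$, $\{(u,u)\}$. Direct summation gives
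$$\langle v_{a',b'},H^{\otimes4}v_{a,b}\rangle=n^{-1}(-1)^{a\cdot b'+b\cdot a'}.$$
This is $1/n$ for two points on a common line, and $(-1)^{u\cdot u'}/n$ for points with parameters $u,u'$ on different lines.

The matrix $K=((-1)^{u\cdot u'})_{u,u'\ne0}$ satisfies $K\mathbf 1=-\mathbf 1$ and $K^2=nI-\mathbf 1\mathbf 1^\top$. We split the coefficient vectors into three invariant subspaces.

- Take the vectors that vanish at the origin and sum to zero on each line. Here $B=n^{-1}(\mathbf 1\mathbf 1^\top-I_3)\otimes K$, and the eigenvalues have moduli $2/\sqrt n$ and $1/\sqrt n$.
- Take the vectors that vanish at the origin and are constant on each punctured line, with the three constants summing to zero. Here $B=I$.
- On the remaining two-dimensional space, $B$ has the matrix $\frac1n\begin{pmatrix}1&3(n-1)\\1&n-3\end{pmatrix}$. Its eigenvalues are $1$ and $-2/n$.

The eigenvalue $1$ has multiplicity three, so its eigenspace is spanned by the three $O(n)$-invariant pairing tensors. On their orthogonal complement the norm is $2/\sqrt n$. $\square$

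**Lemma 4.** *Fix $s$. For $n\ge n_0(s)$, every polynomial $F$ of degree at most $s$ that is nonnegative on $O(n)$ satisfies $\mathbb EF(M_{18})\le2\int F$.*

**Proof.** Write $F(U)=\sum_\rho d_\rho\operatorname{tr}(\widehat F(\rho)\rho(U))$, where $d_\rho=\dim\rho$ and $\widehat F(\rho)=\int F\rho^*$. Nonnegativity gives $\|\widehat F(\rho)\|\le\int F$. By Lemma 1,
$$\Big|\mathbb EF(M_k)-\int F\Big|\le\Big(\sum_{\rho\ne1}d_\rho^2\,\beta(\rho)^{k-1}\Big)\int F,\tag{1}$$
where the sum is over the representations present in $F$.

Each of them occurs in the traceless tensors of some order $1\le j\le s$, because the orthogonal complement of the traceless tensors is spanned by copies of tensors of lower order. Those of order $j$ have $\sum d_\rho^2\le n^{2j}$. For $k=18$, Lemma 2 bounds the sum in (1) by $\sum_{j=1}^s(j!)^{34}n^{-j/8}$, which tends to zero. $\square$

### 6.3 Weights have many nonzero coordinates

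We use the standard root decomposition of $\mathfrak{so}(n)$ [16]. List the coordinates in binary order, and let $L_1,\dots,L_\nu$ generate the rotations in consecutive disjoint coordinate planes. For an irreducible representation $\rho$ of $O(n)$, the operators $J_i=-\sqrt{-1}\,d\rho(L_i)$ are self-adjoint and commute. Their joint eigenvalues in $\mathbb Z^\nu$ are the *weights*.

Let $\tau$ be the normalized trace, and let $\mu$ be a weight chosen at random according to multiplicity. Thus $\mathbb Eg(\mu)=\tau(g(J))$. The law of $\mu$ is invariant under permutations of coordinates.

The roots $\alpha$ are the vectors in $\mathbb Z^\nu$ with two entries $\pm1$ and all other entries zero. There are operators $X_\alpha$ such that $X_\alpha$ raises weights by $\alpha$, $X_{-\alpha}=X_\alpha^*$, and $[X_\alpha,X_{-\alpha}]=\langle\alpha,J\rangle$. The operators $N_\alpha=X_\alpha X_\alpha^*$ are positive semidefinite and commute with every $J_i$. The Casimir identity is
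$$|J|^2+\sum_\alpha N_\alpha=\Omega I,\qquad\Omega=\sum_i\lambda_i(\lambda_i+n-2i).\tag{2}$$
Put $S=\Omega/(n-1)$. At level $t$, Chebyshev's sum inequality gives $\Omega\ge t+t(\nu-1)$. Hence $S\ge t/2$.

**Lemma 5.** *For every integer $p\ge1$ and every irreducible $\rho$ of positive level,*
$$\mathbb E\mu_1^{2p}\le C_p\Big(1+\frac Sn\Big)^p,\qquad \mathbb E\Big(\frac{|\mu|^2-S}{S}\Big)^{2p}\le C_p\,n\Big(\frac1S+\frac1n\Big)^p .$$

**Proof.** We use the trace identity behind Freudenthal's multiplicity formula as an integration by parts rule, in the manner of Stein's method [17]. Since $X_\alpha g(J)=g(J-\alpha)X_\alpha$, cyclicity of the trace gives $\tau(N_{-\alpha}g(J))=\tau(N_\alpha g(J-\alpha))$. Therefore
$$\mathbb E\big[\langle\alpha,\mu\rangle g(\mu)\big]=\tau\big(N_\alpha[g(J)-g(J-\alpha)]\big).\tag{3}$$

*Mixed moments.* Apply (3) to $g(\mu)=\mu_1^{2p-2}\langle\alpha,\mu\rangle$ and sum over the roots with $\alpha_1=0$. For these roots, $\sum_\alpha\langle\alpha,\mu\rangle^2=4(\nu-2)\sum_{i\ge2}\mu_i^2$. By permutation symmetry and (2),
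$$4(\nu-2)(\nu-1)\,\mathbb E\mu_1^{2p-2}\mu_2^2\le2\Omega\,\mathbb E\mu_1^{2p-2}.$$
Consequently
$$\mathbb E\mu_1^{2p-2}\mu_2^2\le C\frac Sn\,\mathbb E\mu_1^{2p-2}.\tag{4}$$

*Pure moments.* Decompose $\rho$ into $\mathfrak{sl}_2$-strings for the root $(1,-1,0,\dots,0)$. This expresses the law of $(\mu_1,\mu_2)$ as a mixture of uniform laws on sets
$$\{(x-j,\,y+j):0\le j\le x-y\}.$$
On such a string, each of the two coordinates is uniform on the integer interval $[y,x]$.

Put $m=\max(|x|,|y|)$ and suppose that $m\ge20$. If the interval meets $(-m/10,m/10)$, then it has at least $9m/10$ elements, of which at most $m/4$ lie in that range. Whether or not it does, both coordinates have modulus at least $m/10$ on at least a third of the string. Hence
$$\mathbb E\mu_1^{2p}\le20^{2p}+3\cdot10^{2p}\,\mathbb E\mu_1^{2p-2}\mu_2^2 .$$
With (4), induction on $p$ proves the first claim.

*Concentration.* Put $Y=|\mu|^2-S$ and $s_\alpha=\langle\alpha,\mu\rangle$. Replacing $\mu$ by $\mu-\alpha$ changes $Y$ to $Y_\alpha=Y-2(s_\alpha-1)$. For $g=s_\alpha Y^{2p-1}$ we have
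$$g(\mu)-g(\mu-\alpha)=2Y^{2p-1}+(s_\alpha-2)(Y^{2p-1}-Y_\alpha^{2p-1}).$$
Sum (3) over all roots, using (2) and $\sum_\alpha s_\alpha^2=4(\nu-1)|\mu|^2$. The result is
$$2(n-1)\,\mathbb EY^{2p}=\sum_\alpha\tau\big(N_\alpha(s_\alpha-2)(Y^{2p-1}-Y_\alpha^{2p-1})\big),$$
where the functions on the right are evaluated at $J$.

Let $Z=2\|\mu\|_\infty+2$. Then $|s_\alpha-2|\le Z$ and $|Y-Y_\alpha|\le2Z$. Since $N_\alpha\succeq0$ and $\sum_\alpha N_\alpha\preceq(n-1)S\,I$, the mean value theorem gives
$$\mathbb EY^{2p}\le2pS\,\mathbb E\big[Z^2(|Y|+2Z)^{2p-2}\big].$$
Let $y$ and $z$ be the $L^{2p}$ norms of $Y$ and $Z$. Hölder's inequality yields $y^{2p}\le2pSz^2(y+2z)^{2p-2}$. Treating the cases $y\le2z$ and $y>2z$ separately, and using $S\ge1/2$, we get $y^2\le C_pSz^2$. The first claim gives $z^{2p}\le C_pn(1+S/n)^p$, and the second claim follows. $\square$

Put $w=n^{1/32}$. Let $\Pi$ be the orthogonal projection onto the sum of the weight spaces whose weights have at most $w$ nonzero coordinates.

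**Lemma 6.** *Fix $A>0$ and let $n\ge n_0(A)$. If $\rho$ is irreducible of level greater than $n^{1/16}$, then every unit vector $v$ and every $O\in O(n)$ satisfy*
$$\mathbb E\|\Pi\rho(OM_{18})v\|^2\le n^{-A}.$$

**Proof.** Fix an integer $p>32(A+1)$, and consider the nonnegative polynomial
$$R(\mu)=\Big(\frac{2(|\mu|^2-S)}{S}\Big)^{2p}+\Big(\frac{2w}S\Big)^p\sum_i\mu_i^{2p}.$$
If $\mu$ has at most $w$ nonzero coordinates, then either $|\mu|^2\le S/2$ or some $\mu_i^2\ge S/(2w)$. In both cases $R(\mu)\ge1$. Thus $\Pi\preceq R(J)$. Since $S\ge n^{1/16}/2$, Lemma 5 gives
$$\tau(R(J))\le C_p\,n\,w^p\Big(\frac1S+\frac1n\Big)^p\le C_p\,n^{1-p/32}.$$

Define $F(U)=\langle\rho(OU)v,R(J)\rho(OU)v\rangle\ge0$. For $W\in O(n)$,
$$\rho(W)^*J_i\rho(W)=-\sqrt{-1}\,d\rho(W^\top L_iW),$$
which is quadratic in the entries of $W$. Hence $F$ is a polynomial of degree at most $8p$, however large the level of $\rho$ is. Schur's lemma gives $\int F=\tau(R(J))$. By Lemma 4, $\mathbb EF(M_{18})\le2C_pn^{1-p/32}$, which is at most $n^{-A}$ for large $n$. $\square$

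### 6.4 Amplifying a gap from bounded dimension

We use the following published result.

**Theorem (Benoist and de Saxcé [15]).** *Let $G$ be a connected compact Lie group with simple Lie algebra. Let $\Sigma\subset G$ be a finite symmetric set that generates a dense subgroup. Suppose that the adjoint matrices of its elements have algebraic entries in a fixed basis. Then averaging over $\Sigma$ has norm less than one on the mean-zero functions in $L^2(G)$.*

**Lemma 7.** *For every power of two $q\ge8$ we have $\beta_q<1$.*

**Proof.** Let $\Gamma\subset O(q)$ be generated by $\mathcal D\cup\mathcal D'$. Its elements have rational entries. It contains the reflections with normals $e_a$ and $He_b$. Their product rotates the plane spanned by these two vectors through an angle $\phi$ with $2\cos\phi=4/q-2$. This number is not an algebraic integer, so $\phi/\pi$ is irrational.

The Lie algebra of the closure of $\Gamma$ therefore contains every $e_a\wedge He_b$. These elements span $\mathfrak{so}(q)$, since $(e_a)$ and $(He_b)$ are bases. Thus $\Gamma\cap SO(q)$ is dense in $SO(q)$. It has index two in $\Gamma$, so it has a finite symmetric generating set $\Sigma$. Let $\ell$ bound the lengths of the elements of $\Sigma$ as words in $\mathcal D\cup\mathcal D'$.

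By the cited theorem, there is $c>0$ with the following property. In every unitary representation of $SO(q)$ without invariant vectors, each unit vector is moved a distance at least $c$ by some element of $\Sigma$.

This applies to every irreducible representation $\rho\ne1,\det$ of $O(q)$. If $\beta(\rho)>0$, choose a unit vector $v=Pv$ with $\|P'v\|=\beta(\rho)$. Elements of $\mathcal D$ fix $v$, and elements of $\mathcal D'$ move it by at most $2\sqrt{1-\beta(\rho)^2}$. Hence $c\le2\ell\sqrt{1-\beta(\rho)^2}$. Finally, $\beta(\det)=0$. $\square$

**Lemma 8.** *Let $s\ge2$ and $q=4^s\le n$. Suppose that $D\in\mathcal D$ has entries $(-1)^{Q(a)}$, where $Q$ becomes $a_1a_2+\dots+a_{2s-1}a_{2s}$ after an invertible linear change of variables. Then there is $O\in O(n)$ such that, for every irreducible $\rho$ and every unit vector $u$,*
$$|\langle u,P'\rho(D)P'u\rangle|\le\beta_q^{\,2w/q}+\|\Pi\rho(O)u\|^2 .$$

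**Proof.** A linear change of variables is a permutation matrix $\Lambda$ for which $H\Lambda H$ is also a permutation matrix. It therefore normalizes both $\mathcal D$ and $\mathcal D'$. Choose it so that $\Lambda D\Lambda^{-1}=I_{n/q}\otimes D_0$, where $D_0$ is the sign matrix of the standard form $Q_0$ on the $2s$ lowest bits. Put $O=H\Lambda$, and let $H_q$ be the Walsh–Hadamard matrix of order $q$. Then
$$O\mathcal D'O^{-1}=\mathcal D,\qquad ODO^{-1}=I_{n/q}\otimes E,\qquad E=H_qD_0H_q .$$

Summing over each pair of bits gives
$$E_{ab}=q^{-1/2}(-1)^{Q_0(a+b)}=(-1)^{Q_0(a)}(H_q)_{a\tilde b}(-1)^{Q_0(b)},$$
where $\tilde b$ swaps the two bits in each pair. Thus $E$ differs from $H_q$ only by sign matrices and a permutation. Let $P_q$ be the projection of Definition 2 in dimension $q$. It absorbs sign matrices and commutes with permutations. Hence $\|P_q\sigma(E)P_q\|=\beta(\sigma)$ for every representation $\sigma$ of $O(q)$.

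Both $\mathcal D$ and $I\otimes E$ lie in the block-diagonal subgroup $O(q)^{n/q}$. Decompose the restriction of $\rho$ to this subgroup into orthogonal irreducible summands $\sigma_1\otimes\dots\otimes\sigma_{n/q}$. On each summand,
$$P\rho(I\otimes E)P=\bigotimes_jP_q\sigma_j(E)P_q .$$
If more than $2w/q$ of the $\sigma_j$ are nontrivial, this operator has norm at most $\beta_q^{2w/q}$.

Otherwise the summand lies in the range of $\Pi$. Indeed, each block carries $q/2$ weight coordinates, and they vanish when $\sigma_j$ is trivial. On these summands we bound the norm by one. Applying the two bounds to the components of $\rho(O)u$ proves the lemma. $\square$

### 6.5 Proof of Theorem 5.2

The sequence $(j!)^2n^{-j/8}$ is nonincreasing for $j\le n^{1/16}$. So Lemma 2 settles all levels between $t$ and $n^{1/16}$.

Let $\rho$ have higher level, and suppose that $\beta=\beta(\rho)>0$. Choose a unit eigenvector $v$ of $B_\rho$ with eigenvalue $\pm\beta$. Then $Pv=v$. Put $u=\rho(M_{18})v$. Lemma 1 gives $\mathbb Eu=\pm\beta^{17}\rho(H)v$, and $PP'\rho(H)v=B_\rho v$. By Jensen's inequality,
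$$\beta^{36}=\|PP'\,\mathbb Eu\|^2\le\mathbb E\|PP'u\|^2.\tag{5}$$

Fix an integer $A\ge5t$, put $j=A+2$, and take $n$ large. Write an index as $a=(x,y)\in\mathbb F_2^j\times\mathbb F_2^{r-j}$. For a $j\times(r-j)$ matrix $G$ over $\mathbb F_2$, let $D_G$ have diagonal entries $(-1)^{x^\top Gy}$. These matrices form a subgroup of $\mathcal D$. For uniform $G$, the average $\mathbb E_G\rho(D_G)$ is therefore an orthogonal projection that dominates $P$. Hence
$$\|PP'u\|^2\le\mathbb E_G\langle u,P'\rho(D_G)P'u\rangle.\tag{6}$$

At most $2^j2^{r-j}=n$ of the matrices $G$ have rank at most one. Their total probability is at most $2^{j^2}n^{1-j}\le n^{-A}$, and for them we bound the inner product by one.

Every other $G$ has rank $s$ with $2\le s\le j$. Row and column reduction put $x^\top Gy$ in the form required by Lemma 8, and the resulting matrix $O$ depends only on $G$. Combining (5) and (6) with Lemmas 8 and 6 gives
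$$\beta^{36}\le2n^{-A}+\max_{2\le s\le j}\big(\beta_{4^s}\big)^{2n^{1/32}/4^s}.$$

The maximum involves finitely many dimensions, none depending on $n$. By Lemma 7 it is at most $n^{-A}$ for large $n$. Thus $\beta\le(3n^{-5t})^{1/36}\le n^{-t/8}$ for $n\ge n_0(t)$. No threshold in this argument depends on $\rho$. $\square$

### 6.6 Proof of Theorem 5.1

By Theorem 5.2, every representation of level at least five has $\beta(\rho)\le(5!)^2n^{-5/8}$. This is less than $2/\sqrt n$ for large $n$.

Now let $\rho$ be nontrivial, of level at most four, and with $P\ne0$. By the proof of Lemma 2, it occurs in tensors of order two or four. Tensors of order two embed in those of order four by tensoring with the identity. Lemma 3 now gives $\beta_n=2/\sqrt n$, and Lemma 1 gives the formula for $\theta_k(n)$.

For the last claim, apply Lemma 7 to the finitely many dimensions $8\le n<n_0$. $\square$

### 6.7 Proof of Theorem 4.1

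We may assume that $\int f=0$ and $\|f\|_2=1$. Fix $t>2A+4$. Write $T_3f=g+h$, where $g$ collects the components of level less than $t$. Theorems 5.1 and 5.2 give
$$\|g\|_2\le4/n,\qquad\|h\|_2\le(t!)^4n^{-t/4}.$$
By Chebyshev's inequality, $\mathbb P[|h|>n^{-1}/2]\le C_tn^{2-t/2}=o(n^{-A})$.

For $g$ we use Bakry–Émery hypercontractivity [18]. On a connected compact manifold with Ricci curvature at least $\kappa>0$, it implies that a Laplace eigenfunction $\varphi$ with eigenvalue $\Omega$ satisfies
$$\|\varphi\|_p\le(p-1)^{\Omega/(2\kappa)}\|\varphi\|_2\qquad(p\ge2).$$
Give $O(n)$ the bi-invariant metric in which the generators of coordinate-plane rotations are orthonormal. Each of its two components then has Ricci curvature $(n-2)/2$, and the Laplace eigenvalues are the numbers $\Omega$ in (2).

There are at most $C_t$ irreducible representations of level less than $t$, and each has $\Omega\le t(t+n)$. Hence $\|g\|_p\le C_{t,p}/n$. For $p>\max(2,A/\delta)$, Markov's inequality gives
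$$\mathbb P[|g|>n^{-1+\delta}/2]\le C_{t,p}n^{-\delta p}=o(n^{-A}).$$
Adding the two probabilities proves the theorem. $\square$

### 6.8 Proof of Theorem 4.2

Each $W_iV$ is Haar distributed, by invariance. Given $V$, these matrices are independent. So for $i\ne j$,
$$\operatorname{Cov}\big(f(W_iV),f(W_jV)\big)=\Big\|T_3f-\int f\Big\|_2^2\le\frac{16}{n^2}\operatorname{sd}(f)^2 .$$
Summing over pairs gives the bound. The function in Remark 2 gives equality. $\square$

### 6.9 Proof of Theorem 5.3

Part 1 follows from (1), Theorem 5.1 and the bound $\sum_{j\le t}n^{2j}\le2n^{2t}$.

For part 2, let $\mathcal B\subset O(n)$ be the operator-norm ball of radius $\epsilon$ about $I$. The standard volume argument covers $O(n)$ by at most $(3/\epsilon)^{n^2}$ translates of $\mathcal B$. Thus $\mathcal B$ has Haar measure at least $(\epsilon/3)^{n^2}$.

The function $T_kf$ is $1$-Lipschitz, so $T_kf(I)=\mathbb Ef(M_k)$ is within $\epsilon$ of its average over $\mathcal B$. By Cauchy–Schwarz, that average is within $(3/\epsilon)^{n^2/2}\theta_k(n)\operatorname{sd}(f)$ of $\int f$. Finally, $\operatorname{sd}(f)\le1$, because $O(n)$ has diameter two. $\square$
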